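# How Many Rounds Does Symmetric Linear Algebraic Datalog Evaluation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato evaluated linear Datalog programs without iteration, by solving linear matrix equations and thresholding. We study how much iteration remains necessary for non-linear programs and higher arities. We consider symmetric evaluators, which make no use of a numbering of the constants. A round may apply any similarity-invariant operation to tensors of any fixed order, and entrywise computation is free.

Over the reals, for intensional predicates of even arity $m$, the worst-case number of rounds on $N$ constants is $\Theta(N^{m/2})$, the square root of the classical iteration bound. The lower bound uses input predicates of arity $3m$. It holds for every $m\ge2$ and every collection of fields that omits some positive characteristic.

For such fields, a two-clause program over unary and binary predicates already needs $\Omega(N)$ rounds. Moreover, a monadic query whose clauses follow edges only forward is either definable by a linear program or needs $\Omega(N)$ rounds. With all characteristics available we prove the weaker bound $\Omega(\log N)$ for the two-clause program.

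## 1 Introduction

The least model of a Datalog program can be computed in a vector space in two ways. One is to iterate the immediate consequence operator, which takes $O(N^m)$ steps for $N$ constants and intensional predicates of arity $m$. The other, due to Sato (2017), is to solve a linear matrix equation and threshold the solution. Sato treated a class of linear programs over binary predicates and left non-linear programs and higher arities open.

There are many ways in which one might try to extend his method. One can pass to tensors of higher order, solve a sequence of linear systems as Newton's method does, use spectral decompositions, or work over finite fields. We measure all of them by the number of *rounds*: how often the result of one linear algebraic operation is fed, through a non-linear function, into another. Our main assumption is symmetry, which Sato's equations and naive iteration both satisfy. Section 2 defines the model.

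We prove the following. The first three lower bounds assume that some prime is invertible in all rings used, as is the case for $\mathbb R$ and $\mathbb C$ together with finitely many finite fields.

- A fixed program with one unary intensional predicate and input predicates of arity at most two needs $\Omega(N)$ rounds (Theorem 2). Linear algebra saves only a constant factor over naive iteration on it.
- For each $m\ge2$, a fixed program with one $m$-ary intensional predicate and input arity $3m$ needs $\Omega(N^{m/2})$ rounds (Theorem 3). Every program of intensional arity $m$ can be evaluated in $O(N^{\lceil m/2\rceil})$ rounds (Theorem 1), so the bound is exact for even $m$. Raising the tensor order does not change the exponent.
- For forward monadic programs, a query is either definable by a linear program, and takes $O(1)$ rounds, or needs $\Omega(N)$ rounds (Theorem 4).
- With no restriction on the rings, the first program still needs $\Omega(\log N)$ rounds (Theorem 5).

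The proofs show that, on suitable databases, a round of linear algebra learns only those equations that can be derived while holding a single short equation in memory. We then build databases on which such derivations advance slowly.

Section 3 introduces a running example and proves the upper bounds. Section 4 proves the lower bound for the example, and Section 5 generalizes it to higher arities. Section 6 treats forward programs and arbitrary rings. Section 7 discusses earlier work and the limits of the results, and Section 8 concludes.

## 2 Preliminaries

A *database* is a finite set $\mathcal D$ of constants with ground facts over the input predicates. Programs contain no constants, negation or nullary predicates. A program is *linear* if each clause has at most one body atom that is mutually recursive with its head. We write $\min_1(x)=\min(1,x)$.

For a prime $\ell$ and a finite set $V$, a vector $\varphi\in\mathbb F_\ell^V$ has support $\operatorname{supp}\varphi$ and *weight* $|\varphi|=|\operatorname{supp}\varphi|$. The unit vectors are $e_v$, and $\varphi\cdot g=\sum_v\varphi_vg_v$.

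**Evaluators.** Fix $k\ge2$, no smaller than the arity of any predicate. Fix also a class $\mathcal R$ of commutative local rings, such as fields or the rings $\mathbb Z/p^e$. Put $I=\mathcal D^k$.

An *evaluator of order $k$* attaches a *label* to each $a\in I$. The initial label records the equalities and input facts among the entries of $a$. The *profile* of $(a,u,v)\in I^3$ lists the labels of all $k$-tuples selected from its $3k$ positions, with repetitions allowed. For each profile $\tau$ define an $I\times I$ matrix by

$$
\mathbf M_\tau(a)[u,v]=\begin{cases}1&\text{if }(a,u,v)\text{ has profile }\tau,\\0&\text{otherwise.}\end{cases}
$$

Two families indexed by profiles are *similar over $R$* if one invertible matrix over $R$ conjugates each member of the first into the corresponding member of the second.

In one *round*, the label of $a$ is extended by an arbitrary function of that label and of the similarity classes of $(\mathbf M_\tau(a))_\tau$ over the rings in $\mathcal R$. These functions are the same for all databases, and their cost is not counted. Labels are therefore invariant under isomorphisms.

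The evaluator *computes $p$ in $r(N)$ rounds* if, on databases with at most $N$ constants, the truth of $p(c_1,\dots,c_j)$ in the least model is a function of the label of $(c_1,\dots,c_j,\dots,c_j)$ after $r(N)$ rounds. It is *real* if $\mathcal R=\{\mathbb R\}$. It *avoids $\ell$* if $\ell$ is a unit in every ring of $\mathcal R$.

**What a round can do.** Think of the label of $a$ as holding the entries at $a$ of all tensors computed so far. A matrix assembled entrywise from these tensors, with parameters $a$, has the form $\mathbf M=\sum_\tau c_\tau\mathbf M_\tau(a)$. Block matrices have the form $\sum_\tau\mathbf M_\tau(a)\otimes\mathbf C_\tau$. Their ranks, traces, determinants and spectra are similarity invariants. So is the solvability of linear systems built from them.

Individual entries are available too. If $u$ and $v$ are selected from $a$, the matrix unit $\mathbf E_{vu}$ is a sum of matrices $\mathbf M_\tau(a)$, since profiles record equalities. Hence $\mathbf M^{-1}[u,v]=\operatorname{tr}(\mathbf M^{-1}\mathbf E_{vu})$ is an invariant. The same applies to products, pseudoinverses, spectral projections and, after vectorization, unique solutions of coupled Sylvester equations.

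Every tuple also learns which $\mathbf M_\tau(a)$ are non-zero. This provides existential quantification and global tests.

## 3 Datalog programs as rounds of linear algebra

Our running example $\mathrm{DB}_1$ is the path system program of Cook (1974):

$$
\begin{aligned}
acc(x)&\leftarrow src(x)\\
acc(x)&\leftarrow rule(x,c)\wedge left(c,y)\wedge right(c,z)\wedge acc(y)\wedge acc(z).
\end{aligned}
$$

Its least model is the least non-negative solution of

$$
\mathbf x={\min}_1\big(\mathbf s+\mathbf R_{rule}((\mathbf R_{left}\mathbf x)\circ(\mathbf R_{right}\mathbf x))\big),
$$

where $\circ$ is the entrywise product. Naive iteration finds it in $N$ rounds. Without the second recursive atom, Sato's argument would apply.

**Proposition 1.** Every linear program has a real evaluator that takes $O(1)$ rounds.

*Proof:* Treat the classes of mutually recursive predicates in topological order. The ground atoms of one class satisfy $\mathbf x=\min_1(\mathbf b+\mathbf B\mathbf x)$, with 0-1 coefficients determined by lower classes. One round computes $\mathbf b$ and $\mathbf B$. A second computes $(\mathbf I-\epsilon\mathbf B)^{-1}\mathbf b=\sum_j\epsilon^j\mathbf B^j\mathbf b$ for small $\epsilon>0$. Its positive entries are the derivable atoms. Q.E.D.

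For general programs we use Theorem 5 of Lichter, Ponomarenko and Schweitzer (2019): a strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members. Recall that a matrix algebra closed under conjugate transposition is semisimple.

**Theorem 1.** Every program whose intensional predicates have arity at most $2d$ has a real evaluator that takes $4N^d+1$ rounds.

*Proof:* Pad the intensional predicates to arity $2d$ by repeating the last argument. Take $k$ at least the number of variables in any clause.

We maintain a partition $\mathcal P_i$ of $\mathcal D^d\times\mathcal D^d$ into named classes, viewed as 0-1 matrices. The partition $\mathcal P_0$ consists of the diagonal and its complement. In one round, append to the name of $(u,v)$ the following data, for both $(u,v)$ and $(v,u)$:

1. its entry in every product of class matrices;
2. for every clause and every substitution of classes for its intensional body predicates, one class per atom, whether the clause derives it.

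Each $\mathcal P_i$ is closed under transposition, so it generates a semisimple algebra $\mathcal A_i$. By item 1,

$$
\mathcal A_i\subseteq\operatorname{span}\mathcal P_{i+1}\subseteq\mathcal A_{i+1}.
$$

Thus $\mathcal A_i=\mathcal A_{i+2}$ implies $\mathcal P_{i+1}=\mathcal P_{i+2}$, after which the partition never changes. By the chain bound this happens with $i+2\le4N^d$.

At that point item 2 shows that a clause applied to classes yields a union of classes. Clauses distribute over unions, so every stage of naive iteration is a union of classes. One more round tells each tuple which names occur. These names describe a propositional Horn program on the classes, whose least model gives the answer. Q.E.D.

The last step is sequential work that the model does not charge. Theorem 1 is therefore not a fast parallel algorithm. It marks how large a lower bound in this model can be.

## 4 Evaluation of a non-linear program

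### 4.1 What one round can learn

Fix a prime $\ell$ and write $\mathbb F=\mathbb F_\ell$. Suppose that $\mathbb F^V$ acts on $\mathcal D$ by *translations* $c\mapsto c+g$. Suppose also that each constant has a set $\operatorname{var}(c)\subseteq V$ of size at most two, constant on orbits, such that $c+g=c$ whenever $g$ vanishes on $\operatorname{var}(c)$. Translations need not preserve facts. They act on tuples componentwise, and $\operatorname{var}$ of a tuple is the union over its entries.

**Lemma 1.** Let $\mathbf M_\tau(y)$, for $y\in\mathbb F^V$, be real $I\times I$ matrices. For each $X\subseteq V$ with $|X|\le4k$, let $W_X\subseteq V$ be a set and $Z_X\subseteq\mathbb F^V$ a subspace. Assume that whenever $\operatorname{var}(u)\cup\operatorname{var}(v)=X$:

- (a) $\mathbf M_\tau(y)[u,v]$ depends on $y$ only through its coordinates in $W_X$;
- (b) $\mathbf M_\tau(y+g)[u+g,v+g]=\mathbf M_\tau(y)[u,v]$ for all $g\in Z_X^\perp$.

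Call $(\psi,\eta,\varphi)$ a *step* if $|\psi|,|\varphi|\le2k$ and, for some such $X$,

$$
\operatorname{supp}\psi\cup\operatorname{supp}\varphi\subseteq X,\qquad \operatorname{supp}\eta\subseteq W_X,\qquad \varphi-\psi-\eta\in Z_X .
$$

Let $s\in\mathbb F^V$ satisfy $(\eta_1+\dots+\eta_T)\cdot s=0$ for every sequence of steps $(\varphi_{i-1},\eta_i,\varphi_i)$ with $\varphi_T=\varphi_0$. Then there is an orthogonal matrix $\mathbf S$ with entries in $\mathbb Z[1/\ell]$ such that $\mathbf M_\tau(s)=\mathbf S\mathbf M_\tau(0)\mathbf S^{-1}$ for all $\tau$.

*Proof:* The reverse $(\varphi,-\eta,\psi)$ of a step is a step. The assumption on $s$ therefore gives a function $\nu_0:\mathbb F^V\to\mathbb F$ with $\nu_0(0)=0$ and

$$
\nu_0(\varphi)-\nu_0(\psi)=\eta\cdot s\quad\text{for every step}.\tag{1}
$$

Scalar multiples of steps are steps. So $\nu(\varphi)=-\sum_{c\ne0}c^{-1}\nu_0(c\varphi)$ also satisfies (1), and moreover $\nu(c\varphi)=c\,\nu(\varphi)$.

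Let $\zeta=e^{2\pi i/\ell}$, and let $\mathbf P_g$ be the permutation matrix of $u\mapsto u+g$. Put

$$
\mathbf E_\varphi=\ell^{-|V|}\sum_g\zeta^{-\varphi\cdot g}\mathbf P_g,\qquad \mathbf S=\sum_\varphi\zeta^{\nu(\varphi)}\mathbf E_\varphi .
$$

The $\mathbf E_\varphi$ are mutually orthogonal Hermitian projections with sum $\mathbf I$, and $\mathbf P_g\mathbf E_\varphi=\mathbf E_\varphi\mathbf P_g=\zeta^{\varphi\cdot g}\mathbf E_\varphi$. Hence $\mathbf S$ is unitary. The automorphism $\zeta\mapsto\zeta^c$ sends the term of $\varphi$ to the term of $c\varphi$, and so fixes $\mathbf S$. The entries of $\ell^{|V|}\mathbf S$ are thus rational algebraic integers, that is, integers.

Fix $\tau$ and orbits $O,O'\subseteq I$, and put $X=\operatorname{var}(O)\cup\operatorname{var}(O')$. Let $\mathbf M(y)$ be $\mathbf M_\tau(y)$ with the entries outside $O\times O'$ set to zero. By (a) it has a Fourier expansion

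$$
\mathbf M(y)=\sum_{\operatorname{supp}\eta\subseteq W_X}\zeta^{\eta\cdot y}\mathbf M^\eta .
$$

By (b), $\mathbf P_g\mathbf M^\eta\mathbf P_g^{-1}=\zeta^{\eta\cdot g}\mathbf M^\eta$ for $g\in Z_X^\perp$.

Suppose $\mathbf E_\varphi\mathbf M^\eta\mathbf E_\psi\ne\mathbf 0$. The last identity gives $\varphi-\psi-\eta\in Z_X$. If $g$ vanishes on $\operatorname{var}(O)$, then $\mathbf P_g\mathbf M^\eta=\mathbf M^\eta$, so $\varphi\cdot g=0$. Thus $\operatorname{supp}\varphi\subseteq\operatorname{var}(O)$, and likewise $\operatorname{supp}\psi\subseteq\operatorname{var}(O')$. So $(\psi,\eta,\varphi)$ is a step. By (1), for all $\varphi,\psi$,

$$
\mathbf E_\varphi\mathbf M(s)\mathbf E_\psi=\zeta^{\nu(\varphi)-\nu(\psi)}\,\mathbf E_\varphi\mathbf M(0)\mathbf E_\psi .
$$

Summing over $\varphi,\psi,O,O'$ proves the lemma. Q.E.D.

Put $K=8k$. Let $\Phi\subseteq\mathbb F^V$ be closed under scalar multiples. Labels are *$\Phi$-invariant* if $a$ and $a+s$ have the same label whenever $s$ is orthogonal to every $\varphi\in\Phi$ supported in $\operatorname{var}(a)$. Informally, $\Phi$ contains all the equations that the evaluator knows.

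Let $\Phi^+$ be the set of endpoints of walks $0=\rho_0,\rho_1,\dots,\rho_T$ with $|\rho_i|\le K$ and $\rho_i-\rho_{i-1}\in\Phi$. It is again closed under scalar multiples.

**Lemma 2.** If an evaluator avoids $\ell$ and its labels are $\Phi$-invariant, then they are $\Phi^+$-invariant after the next round.

*Proof:* Let $W=\operatorname{var}(a)$, and let $s$ be orthogonal to the members of $\Phi^+$ supported in $W$. These include the members of $\Phi$ supported in $W$, so the old labels of $a$ and $a+s$ agree.

Apply Lemma 1 to $y\mapsto\mathbf M_\tau(a+y)$. Take $W_X=W$, and let $Z_X$ be spanned by the members of $\Phi$ supported in $W\cup X$. Condition (a) is clear, and (b) follows from $\Phi$-invariance.

Given a closed sequence of steps with witnessing sets $X_i$, put $\rho_i=\varphi_i-\varphi_0-(\eta_1+\dots+\eta_i)$. Then $\rho_i-\rho_{i-1}$ is a sum of members of $\Phi$ supported in $W\cup X_i$. Add them one at a time. Every intermediate vector is supported in $W\cup X_i\cup\operatorname{supp}\varphi_0$, which has at most $K$ elements.

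Hence $\rho_T=-\sum_i\eta_i$ lies in $\Phi^+$. It is supported in $W$, so it is orthogonal to $s$. By Lemma 1 the families at $a$ and $a+s$ are similar over every ring in which $\ell$ is a unit. Q.E.D.

### 4.2 A circuit that is crossed slowly

Put $\kappa=2K$ and $B=2\kappa$, and choose a prime $\Delta$ with $7B\le\Delta\le14B$. Let $J=\mathbb F_\Delta^2$. For $i=(\alpha,\beta)\in J$, let $\Lambda_i\subseteq J$ be the line $\{(t,\alpha t+\beta):t\in\mathbb F_\Delta\}$. Each line has $\Delta$ points, and two lines share at most one.

We define an addition circuit over $\mathbb F$ with blocks $0,\dots,n$. Block 0 consists of input wires $x_{0,i}$ for $i\in J$. For each $i\in J$, block $j\ge1$ contains a *chain* of $\Delta-1$ binary addition gates whose last wire is

$$
x_{j,i}=\sum_{p\in\Lambda_i}x_{j-1,p}.
$$

Each block has at most $\Delta^3$ wires. Let $\Omega$ be the set of all wires, and let $z$ be one of the wires $x_{n,i}$.

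The *basic vectors* in $\mathbb F^\Omega$ are the multiples of $e_w$ for inputs $w$, and the multiples of the *gate vectors* $e_w-e_{w'}-e_{w''}$ for gates $w=w'+w''$. A *window* is a run of at most $\kappa+1$ consecutive blocks. A vector is *thin* if its support has at most $\kappa$ wires in each window.

Let $\Psi_0$ be the set of basic vectors. Let $\Psi_{r+1}$ be the set of endpoints of walks that start at $0$, visit only thin vectors, and have increments in $\Psi_r$.

**Lemma 3.** If $r(\kappa+1)<n$, then $\Psi_r$ contains no non-zero multiple of $e_z$.

*Proof:* Define a linear map $\pi_j:\mathbb F^\Omega\to\mathbb F^J$ as follows. Discard the coordinates in blocks $0,\dots,j$, read the rest as a linear combination of wires, and expand it through the gates into a combination of the wires $x_{j,i}$. Then

$$
\pi_{j-1}(\rho)=\sum_{i\in J}\big(\pi_j(\rho)_i\,\mathbf 1_{\Lambda_i}+\epsilon_i\big),\tag{2}
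$$

where $\epsilon_i$ is supported in $\Lambda_i$ and is zero if $\rho$ vanishes on chain $i$ of block $j$.

Suppose that $\rho$ meets at most $b$ chains of block $j$ and that $|\pi_j(\rho)|>b$. Choose $i\in\operatorname{supp}\pi_j(\rho)$ whose chain is not met. Each other non-zero term of (2) affects at most one point of $\Lambda_i$. Therefore

$$
|\pi_{j-1}(\rho)|>\Delta-|\pi_j(\rho)|-b.\tag{3}
$$

We prove by induction on $r$ that

$$
|\pi_j(\rho)|\le B\quad\text{for all }\rho\in\Psi_r\text{ and }j\ge r(\kappa+1).\tag{4}
$$

This suffices, because $|\pi_{n-1}(e_z)|=\Delta>B$. For basic vectors all these weights are at most two.

Assume (4) for $r$, put $t=r(\kappa+1)$, and consider a walk $\rho_0,\dots,\rho_T$ as in the definition of $\Psi_{r+1}$. The *$j$-distance* of two indices $\alpha,\beta$ is $|\pi_j(\rho_\beta-\rho_\alpha)|$. Adjacent indices have $j$-distance at most $B$ for $j\ge t$. An interval is *$j$-long* if its endpoints have $j$-distance greater than $B$.

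*Claim.* For $j>t$, every $j$-long interval contains a $(j-1)$-long interval all of whose vectors meet block $j$.

Pass to a minimal $j$-long subinterval. All $j$-distances inside it are at most $2B$. By thinness, the difference of its end vectors meets at most $B$ chains of block $j$. By (3), its endpoints have $(j-1)$-distance greater than $\Delta-3B\ge4B$.

Call an index *clean* if its vector misses block $j$, and suppose that the claim fails. Then the ends of any run of unclean indices have $(j-1)$-distance at most $B$. So two successive clean indices have $(j-1)$-distance at most $3B$. If their $j$-distance were positive, (3) with $b=0$ would make their $(j-1)$-distance exceed $5B$. Their $j$-distance is therefore zero, and by (2) so is their $(j-1)$-distance.

There must be a clean index, and each endpoint is within $(j-1)$-distance $2B$ of one. So the endpoints are within $(j-1)$-distance $4B$ of each other. This contradiction proves the claim.

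Now suppose $|\pi_j(\rho_T)|>B$ for some $j\ge t+\kappa+1$. Applying the claim $\kappa+1$ times gives a vector of the walk that meets each of the blocks $j-\kappa,\dots,j$. That vector is not thin, a contradiction. Q.E.D.

### 4.3 The lower bound

**Theorem 2.** There is an absolute constant $c>0$ such that every evaluator of order $k$ that avoids a prime $\ell$ needs at least $cN/(\ell^2k^4)-1$ rounds to compute $acc$ in $\mathrm{DB}_1$.

*Proof:* Take $V=\Omega$. For each wire $w$ and $\alpha\in\mathbb F$, create a *wire constant* $(w,\alpha)$ with $\operatorname{var}=\{w\}$. Add the fact $src((w,0))$ for each input $w$.

For each gate $w=w'+w''$ and $\alpha',\alpha''\in\mathbb F$, create a *clause constant* $\gamma=(w;\alpha',\alpha'')$ with $\operatorname{var}=\{w',w''\}$. Add the facts

$$
rule((w,\alpha'+\alpha''),\gamma),\qquad left(\gamma,(w',\alpha')),\qquad right(\gamma,(w'',\alpha'')).
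$$

In the least model, $acc((w,\alpha))$ holds exactly when $\alpha=0$.

A translation $g$ sends $(w,\alpha)$ to $(w,\alpha+g_w)$ and $\gamma$ to $(w;\alpha'+g_{w'},\alpha''+g_{w''})$. It always preserves $left$ and $right$. It preserves the $src$ or $rule$ facts of a wire if it is orthogonal to that wire's basic vector. This vector is supported in $\operatorname{var}$ of any tuple containing such a fact. So the initial labels are $\Psi_0$-invariant.

Vectors of weight at most $K$ are thin, so $\Psi_r^+\subseteq\Psi_{r+1}$. By Lemma 2 the labels after $r$ rounds are $\Psi_r$-invariant. If $r(\kappa+1)<n$, Lemma 3 shows that the constant tuples on $(z,0)$ and on $(z,1)$ have the same label. Only the first of these constants satisfies $acc$.

The database has at most $2\ell^2\Delta^3(n+1)$ constants, and $\kappa,\Delta=O(k)$. Choosing $n$ as large as $N$ permits gives the bound. Q.E.D.

## 5 Generalization

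For $m\ge2$, let $\mathrm{DB}_m$ be the following program, in which $\bar x,\bar y,\bar z$ are $m$-tuples of variables:

$$
p(\bar x)\leftarrow src(\bar x),\qquad p(\bar x)\leftarrow gate(\bar x,\bar y,\bar z)\wedge p(\bar y)\wedge p(\bar z).
$$

We represent each wire as a sum of $m$ coordinates, so that $q$ coordinates carry $\Theta(q^{m/2})$ wires. At this density we cannot simply exclude all short dependencies between wires. We exclude only those that a derivation of bounded weight could reach. Note that $k\ge3m$ for an evaluator of $\mathrm{DB}_m$.

Let $V'$ be a set of $q$ coordinates. Each wire $w\ne z$ has $m$ *slots*, filled with coordinates $v_1(w),\dots,v_m(w)\in V'$. For $Y\subseteq\Omega\setminus\{z\}$ define three quantities.

- $n_1(Y)$ is the number of coordinates occurring in exactly one slot of $Y$.
- $n_3(Y)$ is the number of slots of $Y$ whose coordinate occurs at least three times in $Y$.
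- A coordinate occurring exactly twice is a *pair*. In a linear ordering of $Y$, a pair whose wires are at distance $\delta$ costs $\log_2(1+\delta)$. Then $\operatorname{cost}(Y)$ is the least total cost of an ordering.

Put $L=\lceil K\log_2q\rceil$.

**Lemma 4.** There is $c=c(k,m)>0$ such that the following holds for all large $q$. If the circuit has at most $E=\lfloor cq^{m/2}\rfloor$ wires, the slots can be filled so that every non-empty $U\subseteq\Omega\setminus\{z\}$ with

$$
|U|\le3L,\qquad n_1(U)\le3K,\qquad\operatorname{cost}(U)\le330K|U|\tag{5}
$$

has these properties:

1. $n_1(U)>0$;
2. $|U|\le L$;
3. $n_3(U)\le11K$;
4. $U$ has fewer than $\kappa$ wires in each window.

*Proof:* Fill the slots independently and uniformly. The *pattern* of a sequence of $y$ distinct wires is the partition of its $my$ slots by equality of coordinates.

Consider patterns with given $n_1,n_3$ whose pairs cost at most $330Ky$ in the given order. There are at most $C^y(my)^{n_3}$ of them, for a constant $C=C(k,m)$. To see this, record for each slot whether its class has size one, two or more. Describe the partner of a paired slot by a self-delimiting code of $O(1+\log(1+\delta))$ bits, which takes $O(y)$ bits in total. For a slot in a larger class, name the first slot of that class.

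Such a pattern has at most $my/2+n_1/2-n_3/6$ classes. A fixed sequence therefore has it with probability at most $q^{-my/2+n_1/2-n_3/6}$. There are at most $E^y$ sequences. Take $c=1/(4C)$. For $y\le3L$ and large $q$, the expected number of sequences with such a pattern is at most

$$
4^{-y}q^{\,n_1/2-n_3/7}.\tag{6}
$$

Summing (6) with $n_1=0$ gives $1/3+o(1)$. Summing it with $n_1\le3K$ gives $o(1)$ if either $y>L$ or $n_3>11K$.

For property 4, at most $E\,(y(\kappa+1)\Delta^3)^\kappa E^{y-\kappa}$ sequences have $\kappa$ wires in one window. This multiplies (6) by $O(L^\kappa E^{1-\kappa})$. Since $E=\Omega(q)$ and $\kappa=2K$, the sum is again $o(1)$. So all four properties hold with positive probability. Q.E.D.

Fix such a filling. Fill the slots of $z$ with $m$ distinct new coordinates, called *private*, and let $V$ consist of these and $V'$. Define a linear map $\sigma:\mathbb F^\Omega\to\mathbb F^V$ by $\sigma(e_w)=\sum_ie_{v_i(w)}$. Put $Y(\rho)=\operatorname{supp}\rho\setminus\{z\}$. Every coordinate occurring once in $Y(\rho)$ lies in $\operatorname{supp}\sigma(\rho)$.

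Let $\mathcal Y$ be the least set that contains the basic vectors, and contains $\rho'+\rho''$ whenever $\rho',\rho''\in\mathcal Y$ and $|\sigma(\rho'+\rho'')|\le K$. Every $\rho\in\mathcal Y$ satisfies $n_1(Y(\rho))\le K$.

**Lemma 5.** Every $\rho\in\mathcal Y$ is thin. If in addition $\sigma(\rho)$ vanishes on $V'$, then $\rho$ is a multiple of $e_z$.

*Proof:* We show by induction on a derivation tree of $\rho$ that $Y=Y(\rho)$ satisfies

$$
|Y|\le L,\qquad\operatorname{cost}(Y)\le109K|Y|.\tag{7}
$$

Properties 4 and 1 of Lemma 4 then give the two assertions.

A set $Y$ of at most four wires has cost at most $m|Y|$, which covers the basic vectors. Now let $\rho=\rho'+\rho''$, and assume (7) for every vector strictly below $\rho$ in the tree.

Let $\rho^*$ be any such vector. Put $Y_1=Y(\rho')$, $Y_2=Y(\rho'')$, $Y_3=Y(\rho^*)$ and $U=Y_1\cup Y_2\cup Y_3$. Then $Y\subseteq U$, $|U|\le3L$ and $n_1(U)\le3K$.

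Order $U$ by listing $Y_1$, then the rest of $Y_2$, then the rest of $Y_3$, each in its optimal order. A pair of $U$ inside one part is a pair of the corresponding $Y_i$, and its cost has not increased. A pair joining two parts occurs exactly once in $Y_1$ or exactly once in $Y_2$. There are at most $2K$ of these, each costing at most $|U|$. So $U$ satisfies (5), and $n_3(U)\le11K$.

Next take any $Z\subseteq Y$ with $|Z|\ge5$. Descend from $\rho$, always to a child whose support contains the most wires of $Z$. Stop at the first vector $\rho^*$ containing at most $2|Z|/3$ of them. This happens, since leaves contain at most three. At that point $\rho^*$ contains more than $|Z|/3$ of them.

Split $Z$ into $Z\cap Y(\rho^*)$ and $Z\setminus Y(\rho^*)$. A pair of $Y$ joining the two sides either occurs once in $Y(\rho^*)$ or occurs at least three times in the corresponding set $U$. So the split cuts at most $12K$ pairs.

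Split $Y$ recursively in this way, and order it so that all parts are intervals. The parts with size in $[(3/2)^j,(3/2)^{j+1})$ are disjoint, and a pair cut in one of them costs at most $j+1$. Hence

$$
\operatorname{cost}(Y)\le m|Y|+12K|Y|\sum_{j\ge0}(j+1)(2/3)^j\le109K|Y|.
$$

Since $|Y|\le2L$, Lemma 4 now applies to $Y$ itself, if it is non-empty, and gives $|Y|\le L$. Q.E.D.

**Theorem 3.** Let $m\ge2$. Every evaluator of fixed order that avoids a prime needs $\Omega(N^{m/2})$ rounds to compute $p$ in $\mathrm{DB}_m$.

*Proof:* Let $\ell$ be the avoided prime and put $q=\lfloor N/\ell\rfloor-m$. Use the circuit with $n=\lfloor E/\Delta^3\rfloor-1$. The constants are the pairs $(v,\alpha)\in V\times\mathbb F$, with $\operatorname{var}=\{v\}$ and the obvious translations.

A *tuple of the wire $w$* has the form $((v_1(w),\alpha_1),\dots,(v_m(w),\alpha_m))$, and its *value* is $\sum_i\alpha_i$. Let $src$ hold of the tuples of inputs with value zero. For each gate $w=w'+w''$, let $gate$ hold of the triples of tuples of $w,w',w''$ whose values satisfy the gate. Then $p$ holds of exactly those tuples of wires that have value zero.

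Translation by $g$ adds $\sigma(e_w)\cdot g$ to the value of a tuple of $w$. So the initial labels are invariant for $\Phi_0=\sigma(\Psi_0)$. By Lemma 2, the labels after $r$ rounds are $\Phi_r$-invariant, where $\Phi_{r+1}=\Phi_r^+$.

We claim that $\Phi_r\subseteq\sigma(\Psi_r\cap\mathcal Y)$. For the induction step, take a walk defining a member of $\Phi_{r+1}$ and lift its increments to $\Psi_r\cap\mathcal Y$. The partial sums of the lifts have images of weight at most $K$, so they lie in $\mathcal Y$. They are thin by Lemma 5, so the last one lies in $\Psi_{r+1}$.

If $r(\kappa+1)<n$, Lemmas 5 and 3 show that no non-zero member of $\Phi_r$ is supported in the private coordinates. All tuples of $z$ then have the same label, although $p$ holds of only some of them. Hence at least $n/(\kappa+1)=\Omega(N^{m/2})$ rounds are needed. Q.E.D.

## 6 Other programs and other rings

### 6.1 Forward class

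A program is *forward* if its intensional predicates are unary and each clause has one of the forms

$$
p(x)\leftarrow a(x),\qquad p(x)\leftarrow e(x,y)\wedge q(y),\qquad p(x)\leftarrow q(x)\wedge q'(x),
$$

where $a,e$ are input predicates and $p,q,q'$ are intensional. With auxiliary predicates, $\mathrm{DB}_1$ is forward. The case distinction below is due to Lutz and Sabellek (2017), who used it to classify queries as in NL or P-hard. We include a proof because we need the gadget to respect translations.

**Theorem 4.** Let $p_0$ be an intensional predicate of a forward program. Either $p_0$ is definable by a linear program, or every evaluator of fixed order that avoids a prime needs $\Omega(N)$ rounds to compute it.

*Proof:* The *state* of a constant is the set of intensional predicates true of it. It is the closure, under clauses of the third form, of the predicates contributed by its *outgoing facts*, meaning its unary facts and outgoing edges.

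A *tree* is a database whose binary facts form a tree directed away from a root. It is *critical* if $p_0$ holds at the root but fails when any fact is deleted. By unfolding derivations, $p_0(c)$ holds in a database exactly when some critical tree maps homomorphically into it with the root going to $c$.

In a critical tree, each outgoing fact contributes a predicate that no other outgoing fact of its node contributes. So each node has between 1 and $P$ outgoing facts, where $P$ is the number of intensional predicates.

The *Strahler number* of a leaf is zero. That of an inner node is the maximum over its children, plus one if the maximum is attained more than once.

Suppose first that critical trees have Strahler number at most $h$. For each state $\alpha$ and $i\le h$, introduce a predicate $p_{\alpha,i}$. It holds at the images of roots of trees with state $\alpha$, Strahler number at most $i$, and between 1 and $P$ outgoing facts per node. Finitely many clauses define it, each using at most one child with index $i$ and all other children with index $i-1$. These clauses are linear, and $p_0$ is the union of the $p_{\alpha,h}$ with $p_0\in\alpha$.

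Now suppose that the Strahler numbers are unbounded. Give each node $v$ a *colour* $(\alpha,A)$. Here $\alpha$ is its state, and $A$ is the set of states it can acquire when all facts of the subtree at one descendant, possibly $v$, are deleted. The colour is determined by the outgoing facts of $v$ and the colours of its children.

Some critical tree has a node $v$ with two incomparable descendants of its own colour. Otherwise, in each subtree, the nodes with the root's colour lie on a path, and the subtrees off this path use fewer colours. By induction the Strahler number would be less than the number of colours.

Let $T$ be the subtree at $v$, with colour $(\alpha,A)$. Cutting off the subtrees at the two descendants leaves a context $C$ with two holes, which we also regard as a monotone function of two states. Put $f_1=C(\cdot,\alpha)$ and $f_2=C(\alpha,\cdot)$. Every tree built from copies of $C$ and $T$ has colour $(\alpha,A)$. So every composition $f$ of $f_1,f_2$ satisfies $f(\alpha)=\alpha$ and $f(\emptyset)\in A$.

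Choose an idempotent $\varepsilon$ in the minimal ideal of the finite semigroup $S$ generated by $f_1,f_2$. Then $\varepsilon S\varepsilon$ is a group with identity $\varepsilon$. Hence $(\varepsilon f_1\varepsilon)^j=(\varepsilon f_2\varepsilon)^j=\varepsilon$ for some $j\ge1$. These two words describe diverging paths in a tree built from $C$ and $T$. Placing holes at their ends gives a context $C'$ with

$$
C'(\cdot,\alpha)=C'(\alpha,\cdot)=\varepsilon .
$$

Put $\beta=\varepsilon(\emptyset)\in A$. Then $\beta\subseteq\alpha$ is the state of a tree $T'$. We have $C'(\alpha,\alpha)=\alpha$, and the other three values of $C'$ on $\{\alpha,\beta\}$ are contained in $\beta$. By criticality, giving $v$ the state $\beta$ makes $p_0$ false at the original root.

Modify the database of Theorem 2 as follows.

- Replace each clause constant and its facts by a copy of $C'$, with the root at the conclusion and the holes at the premises.
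- Attach a copy of $T'$ to every wire constant.
- Replace each $src$ fact by a copy of $T$. Give the other input constants the corresponding new constants, without facts.
- Above each $(z,\gamma)$, put a copy of the part of the critical tree outside $T$.

New constants inherit $\operatorname{var}$ and the translations from the constant they replace or are attached to. The initial labels remain $\Psi_0$-invariant, and the size grows by a constant factor. By induction along the circuit, $(w,\gamma)$ has state $\alpha$ if $\gamma=0$ and state $\beta$ otherwise. So $p_0$ holds at the root above $(z,0)$ and fails at the root above $(z,1)$. As in Theorem 2, these roots have equal labels for $\Omega(N)$ rounds. Q.E.D.

### 6.2 Arbitrary rings

The circuit of Section 4 is itself a linear system over $\mathbb F_\ell$, so an evaluator that may use $\mathbb F_\ell$ solves it quickly. To handle all rings at once we nest circuits over two primes.

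**Theorem 5.** Every evaluator of fixed order, over any class of commutative local rings, needs $\Omega(\log N)$ rounds to compute $acc$ in $\mathrm{DB}_1$.

*Proof:* Choose $h$ with $(2h+3)^{4k+1}<2^h/(4k)$. Let $\ell_j=2$ for odd $j$ and $\ell_j=3$ for even $j$.

A *$0$-module* is a single constant, its root. For a *$j$-module*, encode a complete binary addition tree of height $h$ over $\mathbb F_{\ell_j}$ as in Theorem 2, omitting $src$. Make each input constant the root of a fresh $(j-1)$-module. The root of the $j$-module is $(z,0)$, where $z$ is the output wire.

A *marking* chooses the $0$-modules that satisfy $src$. Let $T_0$ be marked and $F_0$ unmarked. For an assignment $y$ to the inputs, let $G_j(y)$ have $T_{j-1}$ at each $(w,y_w)$ and $F_{j-1}$ at the other input constants. Put $T_j=G_j(0)$ and $F_j=G_j(s)$, where $s$ is the unit vector of one input. The root satisfies $acc$ in $T_j$ but not in $F_j$.

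Work inside one $H$-module. A marking is *$j$-regular* if every $j$-module is isomorphic to $T_j$ or $F_j$ by a map preserving the root. This implies $(j-1)$-regularity. Labels are *$j$-local* if each tuple has the same label under any two $j$-regular markings that agree on the $j$-modules it meets. Initial labels are $0$-local, and $j$-local labels are $(j+1)$-local.

*Claim.* Suppose that labels are $(j-1)$-local and that two $j$-regular markings agree on the $j$-modules meeting $a$. Then their families $(\mathbf M_\tau(a))_\tau$ are similar over $\mathbb Z[1/\ell_j]$.

Change one module at a time, so that the markings differ only in a $j$-module $Q$ that misses $a$. Permutations inside $Q$ fixing its root act by similarities. We may therefore assume that the two markings of $Q$ are $G_j(0)$ and $G_j(s)$.

Let $V$ be the wires of the top tree of $Q$. Translations act on this tree as before, carry the submodules along, and fix everything else. Constants of a submodule at an input $w$ have $\operatorname{var}=\{w\}$.

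Apply Lemma 1 to the matrices at $a$ for the marking $G_j(y)$ of $Q$. Let $W_X$ be the set of inputs in $X$, so that (a) holds by locality. Let every $Z_X$ be the span of $e_z$ and the gate vectors. A translation $g\in Z_X^\perp$ is an isomorphism that fixes $a$ and takes $G_j(y)$ to $G_j(y+g)$. So (b) holds.

Let $\pi$ expand a combination of wires into a combination of inputs. For a closed sequence of steps, put $\theta_i=\eta_1+\dots+\eta_i$. Since $\pi$ annihilates gate vectors,

$$
\theta_i=\pi(\varphi_i-\varphi_0-c_ie_z)
$$

for some scalars $c_i$. Thus $\theta_T$ is a constant vector. If it is non-zero, the weights $|\theta_i|$ go from $0$ to $2^h$ in steps of at most $4k$. They then take more than $2^h/(4k)$ values.

On the other hand, $|\pi(\rho)|=\sum_{w\in\operatorname{supp}\rho}\epsilon_w2^{\operatorname{height}(w)}$ with $\epsilon_w\in\{0,\pm1\}$. Here $\epsilon_w$ is the change at $w$ in the indicator that the sum of $\rho$ along the path from the root is non-zero. Vectors $\rho$ of weight at most $4k+1$ therefore give at most $(2h+3)^{4k+1}$ values. By the choice of $h$ we get $\theta_T=0$, and Lemma 1 proves the claim.

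Suppose that labels are $j$-local. Consider two $(j+2)$-regular markings that agree on the $(j+2)$-modules meeting $a$. The claim at levels $j+1$ and $j+2$ gives similarity over both $\mathbb Z[1/2]$ and $\mathbb Z[1/3]$. In a local ring, 2 or 3 is a unit. So labels are $(j+2)$-local after the next round.

After $r$ rounds the labels are $2r$-local. For $H=2r+1$ the root meets no $2r$-module, so it has the same label in $T_H$ and $F_H$. These databases have $2^{O(r)}$ constants. Q.E.D.

A linear system over a commutative ring is solvable exactly when it is solvable over every localization at a maximal ideal. Theorem 5 therefore also covers solvability tests over $\mathbb Z$ and $\mathbb Z/n$.

## 7 Related work and discussion

Our rounds are modelled on the invertible-map refinement of Dawar and Holm (2012). They also cover the matrix language with inversion of Brijder et al. (2018) and Boolean Newton iteration (Esparza et al. 2010).

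Grädel and Pakusa (2015), Dawar, Grädel and Pakusa (2019), and Dawar, Grädel and Lichter (2021) exhibit properties that the linear algebraic operators they consider cannot decide in any number of rounds. Such properties lie outside Datalog. We take from the first two papers the idea of using a group whose order is invertible in the ring of computation. The encoding of additions goes back to Cai, Fürer and Immerman (1992).

Dawar et al. (2009) asked whether rank operators can simulate fixed-point induction. A first-order formula with rank operators is evaluated in boundedly many rounds, so a negative answer on unordered structures is the constant-round case of our bounds. Theorem 5 allows the prime to be an argument of the operator. Dawar and Ferreira Santos (2021) used modular addition trees for a separation from the logic LREC.

Round lower bounds without linear algebra were proved by Immerman (1981), Fürer (2001), Berkholz and Nordström (2016), and Grohe et al. (2023a, 2023b). Closest to Theorem 2 is the $\Theta(N)$ bound of Lichter, Ponomarenko and Schweitzer (2019) for walk refinement, which works with pairs of vertices in characteristic zero. Theorems 2 and 3 keep the program fixed and allow the evaluator any fixed order.

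Several other ideas have earlier sources. Theorem 1 combines the algebra chains of Lichter, Ponomarenko and Schweitzer with evaluation on a quotient, as in Abiteboul and Vianu (1995). Lemma 2 is related to the connection between similarity and pathwidth in Grohe, Rattan and Seppelt (2022). Lemma 3 adapts the style of the pebbling arguments of Paul, Tarjan and Celoni (1977) to walks with cancellation. Replacing wires by sums of shared coordinates is the condensation method of Razborov (2016), which Berkholz and Nordström brought to logic. The descent in Lemma 5 follows Ben-Sasson and Wigderson (2001). Our count of low-cost orderings is what reaches the exact exponent $m/2$.

The results have definite limits. Symmetry is essential, since a superpolylogarithmic bound for unrestricted parallel algorithms would separate NC from P. Random weights on individual constants and linear programming with entrywise inequalities are outside the model. Non-linear chain programs, such as Sato's doubly recursive transitive closure, admit no growing lower bound here, because the products of the input matrices determine their answers.

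Two gaps remain. For odd $m\ge3$ the worst case lies between $N^{m/2}$ and $N^{(m+1)/2}$. With all characteristics available, the number of rounds for $\mathrm{DB}_1$ lies between $\log N$ and $N$.

## 8 Conclusion

For symmetric real evaluators with free entrywise computation, Datalog programs of even intensional arity $m$ need $\Theta(N^{m/2})$ rounds in the worst case, whatever fixed tensor order is allowed beyond what the program itself requires. For the path system program, naive iteration is optimal up to a constant factor. Among forward monadic queries, linear algebra removes iteration from exactly those that a linear program can define.
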